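# SHARP INTERLACING AND REARRANGEMENT INEQUALITIES FOR LOW-RANK MODIFICATIONS OF SADDLE POINT PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study augmented block diagonal preconditioners for saddle point matrices with a positive definite (1,1) block, allowing any positive semidefinite weight matrix. The scaled spectra of the dual Schur complement and of the weight are prescribed. We determine all $C^2$ functions whose sum over the preconditioned eigenvalues of one sign is always bounded by its values at the two ordered commuting configurations. This gives product inequalities that generalize interlacing, and the exact range of each eigenvalue. For the positive eigenvalues, these consequences assume that the weight does not exceed that of full augmentation. For the low-rank modifications of Greif and Overton, we obtain a sharp form of their interlacing theorem that holds for every positive augmentation parameter and includes the outliers. In that setting we also prove a third-order majorization theorem for the reciprocal eigenvalues.

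**Key words.** saddle point systems, preconditioners, hyperbolic quadratic eigenvalue problems, interlacing, majorization

**AMS subject classifications.** 65F08, 15A42, 15A22

## 1. Introduction.

Let

$$
H=\begin{bmatrix}E^{-1}&A^T\\ A&0\end{bmatrix},\qquad
K=\begin{bmatrix}E^{-1}+A^TVA&0\\ 0&W\end{bmatrix}
\tag{1.1}
$$

be a saddle point matrix and its preconditioner. Here $E\succ0$ has order $n$, the $m\times n$ matrix $A$ has rank $m<n$, and $V\succeq0$ and $W\succ0$ have order $m$. Full augmentation corresponds to $V=W^{-1}$ [10]. A weight $V$ of lower rank can make products with $K$ cheaper, and one would like to know its effect on the eigenvalues $\nu_1\ge\dots\ge\nu_{n+m}$ of $K^{-1}H$.

Let $\gamma_1\le\dots\le\gamma_m$ be the eigenvalues of $M=AEA^T$. Greif and Overton [9, Theorem 3.2] take $W^{-1}=\beta I$ and a diagonal $V$ with $s$ entries equal to $\beta$ and the others zero. Their theorem states that, for sufficiently large $\beta$, there are $m-s$ eigenvalues above $1$, $n-m+s$ equal to $1$, and $m-s$ below $-1$, while the rest satisfy

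$$
-\frac{\beta\gamma_{j+m-s}}{1+\beta\gamma_{j+m-s}}\le\nu_{n+j}\le-\frac{\beta\gamma_j}{1+\beta\gamma_j},\qquad j=1,\dots,s.
\tag{1.2}
$$

It does not estimate the size of the $2(m-s)$ outliers, and it bounds the other eigenvalues only one at a time.

The case in which $W$ is the exact Schur complement of the augmented matrix is analyzed in [8], and in [4] for low-rank weights and singular leading blocks. In general, the spectrum is governed by a hyperbolic quadratic eigenvalue problem (QEP). For such problems there are minimax principles [5, 13], inertia laws [12], and interlacing theorems for rank-one perturbations [2]. In [11], Horn inequalities are obtained for pairs of monic matrix polynomials all of whose affine combinations have real spectrum. In [1], products of eigenvalues are bounded using the norms of the coefficients. To our knowledge, these results do not determine the extreme values of a sum or product over part of the spectrum from the spectra of the coefficients.

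That is the question we address. Suppose the eigenvalues of $W^{-1}M$ and $WV$ are given. When is a sum $\sum f(\nu_j)$, taken over the eigenvalues of one sign, extremal at the two ordered configurations in which the problem decouples? For a sum of two Hermitian matrices, the analogous statement holds exactly for convex $f$, by the theorems of Ky Fan and Lidskii [3]. Our main result, Theorem 3.3, gives the answer for the QEP: convexity is replaced by two explicit differential inequalities.

In Section 2 we derive the QEP and compare its positive and negative spectral parts in the semidefinite order. In Section 3 we prove the main result and deduce interlacing inequalities for products of eigenvalues. Section 4 returns to the setting of (1.2), with a short application to semidefinite programming.

Throughout, the eigenvalues of $W^{-1}M$ and $WV$ are denoted, respectively, by

$$
0<g_1\le\dots\le g_m,\qquad p_1\ge\dots\ge p_m\ge0 .
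$$

A scalar added to a matrix stands for that multiple of the identity.

## 2. Preconditioning with a semidefinite weight matrix.

Define

$$
N=W^{1/2}M^{-1}W^{1/2},\qquad P=W^{1/2}VW^{1/2},\qquad
Q(\nu)=\nu(\nu-1)N+\nu^2P-I.
\tag{2.1}
$$

The eigenvalues of $N$ are $1/g_j$, and those of $P$ are $p_j$. For fixed $H$ and $W$, every real $P\succeq0$ arises from some $V$. Up to scaling, $Q$ is the polynomial of [9].

LEMMA 2.1. *Counting multiplicities, the spectrum of $K^{-1}H$ consists of the $2m$ eigenvalues of $Q$ and $n-m$ further eigenvalues equal to $1$.*

*Proof.* For $\nu\ne0,1$, block elimination and the identity $\det(I+XY)=\det(I+YX)$ give

$$
\begin{aligned}
\det(\nu K-H)&=\det(\nu W)\det\big((\nu-1)E^{-1}+A^T(\nu V-\nu^{-1}W^{-1})A\big)\\
&=\frac{\det M}{\det E}\,(\nu-1)^{n-m}\det Q(\nu).\qquad\square
\end{aligned}
$$

Until the end of Section 3 we allow $N\succ0$ and $P\succeq0$ to be complex Hermitian, because we will compress them to complex subspaces. Set

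$$
F=(N+P)^{-1/2},\qquad B=FNF,\qquad S=\begin{bmatrix}B&F\\F&0\end{bmatrix},
$$

so that $0\prec B\preceq I$ and $L(\nu):=FQ(\nu)F=\nu^2-\nu B-F^2$. The next lemma is a case of the inertia law for hyperbolic problems; see [12].

LEMMA 2.2. *The polynomial $Q$ has $m$ positive eigenvalues $\sigma_j^+$ and $m$ negative eigenvalues $-\sigma_j^-$, which we order so that $\sigma_1^\pm\le\dots\le\sigma_m^\pm$. For $\sigma>0$, the numbers of positive and negative eigenvalues of the matrix $Q(\pm\sigma)$ are, respectively,*

$$
\#\{j:\sigma_j^\pm<\sigma\}\quad\text{and}\quad\#\{j:\sigma_j^\pm>\sigma\}.
$$

*Proof.* The Schur complement of the (2,2) block in $\nu-S$ is $L(\nu)/\nu$. Hence $Q$ and $S$ have the same eigenvalues. The matrix $S$ is nonsingular for every Hermitian $B$, so deforming $B$ to zero shows that it has $m$ eigenvalues of each sign. The counts follow because $\nu-S$ is congruent to $\operatorname{diag}(Q(\nu)/\nu,\ \nu I)$ for real $\nu\neq0$. $\square$

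For $m=1$, with $N=1/g$ and $P=p$, the moduli of the roots are

$$
\sigma^\pm(g,p)=\frac{\sqrt{1+4g(1+gp)}\pm1}{2(1+gp)} .
\tag{2.2}
$$

The scalar polynomial is negative between its roots. Increasing $p$ raises it, and increasing $g$ lowers it outside $[0,1]$. Thus both moduli are nonincreasing in $p$, and $\sigma^-$ is nondecreasing in $g$. If $p\le1$, then $\sigma^+\ge1$ and $\sigma^+$ is also nondecreasing in $g$.

Representations such as (2.3) below belong to the classical factorization theory of hyperbolic polynomials [13, 14]. What matters here is the comparison (2.4), which uses the particular form of $Q$.

LEMMA 2.3. *There are a nonsingular matrix $C$ and Hermitian matrices $Z_\pm$, with eigenvalues $\pm\sigma_j^\pm$, such that*

$$
Q(\nu)^{-1}=C\big[(\nu-Z_+)^{-1}-(\nu-Z_-)^{-1}\big]C^*
\tag{2.3}
$$

*and*

$$
-Z_-\preceq Z_+,\qquad \big|Z_+-\tfrac12\big|\preceq\tfrac12-Z_- .
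\tag{2.4}
$$

*For either sign, $\mathbb C^m$ has a basis of eigenvectors of $Q$ corresponding to $\pm\sigma_1^\pm,\dots,\pm\sigma_m^\pm$.*

*Proof.* Write $S=U\operatorname{diag}(\Lambda_+,\Lambda_-)U^*$ with $U$ unitary and $\Lambda_+\succ0\succ\Lambda_-$ diagonal. Let $[U_+\ U_-]$ be the first block row of $U$, and put $C_\pm=U_\pm|\Lambda_\pm|^{-1/2}$. The (1,1) block of $(\nu-S)^{-1}$ is

$$
\nu L(\nu)^{-1}=C_+\Lambda_+(\nu-\Lambda_+)^{-1}C_+^*-C_-\Lambda_-(\nu-\Lambda_-)^{-1}C_-^* .
$$

At $\nu=0$ this gives $C_+C_+^*=C_-C_-^*$. This matrix is positive definite, since a null vector would be annihilated by both $U_+^*$ and $U_-^*$. Let $T$ be its positive square root. Then $C_\pm=TO_\pm$ with $O_\pm$ unitary. Set $Z_\pm=O_\pm\Lambda_\pm O_\pm^*$. Using $\Lambda(\nu-\Lambda)^{-1}=\nu(\nu-\Lambda)^{-1}-I$, we obtain

$$
L(\nu)^{-1}=T\big[(\nu-Z_+)^{-1}-(\nu-Z_-)^{-1}\big]T,
$$

which is (2.3) with $C=FT$.

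At infinity, $L(\nu)^{-1}=\nu^{-2}I+\nu^{-3}B+O(\nu^{-4})$. Comparing coefficients gives

$$
T(Z_+-Z_-)T=I,\qquad T(Z_+^2-Z_-^2)T=B.
$$

Since $0\prec B\preceq I$, it follows that

$$
Z_-^2\prec Z_+^2,\qquad (Z_+-\tfrac12)^2\preceq(\tfrac12-Z_-)^2 .
$$

The square root is operator monotone [3, Chapter V], so (2.4) holds. Finally, taking residues in $Q(\nu)Q(\nu)^{-1}=I$ shows that $Z_\pm e=\lambda e$ implies $Q(\lambda)Ce=0$. $\square$

By Weyl's monotonicity theorem, the relations $Z_-^2\prec Z_+^2$ and $Z_+\preceq I-Z_-$ also pair the two halves of the spectrum:

$$
0<\sigma_j^+-\sigma_j^-\le1,\qquad j=1,\dots,m.
\tag{2.5}
$$

## 3. Rearrangement and interlacing for the quadratic eigenvalue problem.

In this section we fix a sign and work on the corresponding open half-line. We write

$$
\sigma_j=\sigma_j^\pm,\qquad \sigma(g,p)=\sigma^\pm(g,p),\qquad
\lambda_j=\pm\sigma_j,\qquad \lambda(g,p)=\pm\sigma(g,p),
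$$

and $Z=Z_\pm$, $Z'=Z_\mp$. For a real $C^2$ function $f$ on the half-line, define

$$
\Psi(N,P)=\sum_{j=1}^m f(\lambda_j),\qquad q(\nu)=\nu^3(\nu-1)f'(\nu).
$$

We call $f$ *admissible* if, on that half-line,

$$
q'(\nu)\ge\frac{q(\nu)}{\nu}\quad\text{for all }\nu,\qquad
q'(\nu)\ge\frac{2q(\nu)}{2\nu-1}\quad\text{for }\nu\notin[0,1].
\tag{3.1}
$$

Equivalently, $q/|\nu|$ is nondecreasing, and $q/|2\nu-1|$ is nondecreasing outside $[0,1]$.

We begin with a mixed second derivative of $\Psi$. By the proof of Lemma 2.2, $\Psi$ is defined whenever $N$ and $P$ are Hermitian and $N+P\succ0$. We write $q[x,y]$ for the first divided difference, with $q[x,x]=q'(x)$.

LEMMA 3.1. *Let $f$ be a real polynomial, let $D$ be Hermitian, and put $\phi(t,u)=\Psi(N+tD,P+uD)$. In an orthonormal basis in which $Z=\operatorname{diag}(\lambda_j)$, let $C^*DC$ have entries $d_{ij}$ and columns $d_i$. Then*

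$$
\phi_u(0,0)=-\frac1{2\pi \mathrm i}\oint\nu^2f'(\nu)\operatorname{tr}\big(Q(\nu)^{-1}D\big)\,d\nu,
\tag{3.2}
$$

*where the contour encloses exactly the eigenvalues of the chosen sign, and*

$$
\phi_{tu}(0,0)=\sum_{i,j}q[\lambda_i,\lambda_j]\,|d_{ij}|^2-2\sum_i q(\lambda_i)\,d_i^*(\lambda_i-Z')^{-1}d_i .
\tag{3.3}
$$

*Proof.* By the argument principle, $\Psi=(2\pi \mathrm i)^{-1}\oint f\,\partial_\nu\log\det Q\,d\nu$. In particular, $\Psi$ is smooth. Differentiating in $u$ and integrating by parts gives (3.2). Since $\partial_tQ^{-1}=-\nu(\nu-1)Q^{-1}DQ^{-1}$, a second differentiation gives

$$
\phi_{tu}(0,0)=\frac1{2\pi \mathrm i}\oint q(\nu)\operatorname{tr}(Q^{-1}DQ^{-1}D)\,d\nu .
$$

Insert (2.3) and take residues. The term with two resolvents of $Z$ gives the first sum in (3.3), and the two mixed terms give the second. The remaining term is analytic inside the contour. $\square$

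The matrices $Z$ and $Z'$ need not commute, but (2.4) allows us to eliminate $Z'$ from (3.3).

LEMMA 3.2. *Let $J$ be a compact interval in the chosen half-line that contains all the $\lambda_j$, and contains $1$ in its interior if the sign is positive. If the polynomial $f$ satisfies (3.1) on $J$, then $\phi_{tu}(0,0)\ge0$ for every Hermitian $D$.*

*Proof.* Write $q=q_0+q_1$, where $q_0=\min(q,0)$ and $q_1=\max(q,0)$. For the positive sign, $q(1)=0$ and $q/\nu$ is nondecreasing, so $q_1$ vanishes on $J\cap(0,1]$. For either sign, (3.1) therefore shows that

$$
\psi_0=\frac{q_0}{|2\nu|}\ \text{ on }J,\qquad
\psi_1=\frac{q_1}{|2\nu-1|}\ \text{ on }J\setminus(0,\tfrac12]
$$

are nondecreasing.

Put $\omega(y)=y$ for $0<y\le\frac12$, and $\omega(y)=1-y$ otherwise. For either sign, (2.4) gives $-Z\preceq Z'\preceq\omega(Z)$. Hence, for $x\in J$,

$$
x-\omega(Z)\preceq x-Z'\preceq x+Z .
$$

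The last two matrices are definite, with the sign of $x$. So is the first when $q_1(x)>0$, because then $x<0$ or $x>1$. Inversion reverses the order between definite matrices of the same sign. Thus

$$
q(x)(x-Z')^{-1}\preceq q_0(x)(x+Z)^{-1}+q_1(x)\big(x-\omega(Z)\big)^{-1}.
$$

Here and below, a term with a vanishing factor $q_1$ is omitted. Substituting in (3.3) and using $|d_{ij}|=|d_{ji}|$, we find that $\phi_{tu}(0,0)\ge\sum_{i,j}\kappa(\lambda_i,\lambda_j)|d_{ij}|^2$, where

$$
\kappa(x,y)=q[x,y]-\frac{q_0(x)+q_0(y)}{x+y}-\frac{q_1(x)}{x-\omega(y)}-\frac{q_1(y)}{y-\omega(x)} .
$$

It remains to show that $\kappa\ge0$ on $J\times J$. The value $\kappa(x,x)$ equals $q'(x)-q(x)/x$ if $q(x)\le0$, and $q'(x)-2q(x)/(2x-1)$ otherwise. It is nonnegative by (3.1).

For $x\ne y$, write $\kappa=\kappa_0+\kappa_1$, where $\kappa_\theta$ collects the contributions of $q_\theta$. If one of the two points, say $y$, lies in $(0,\frac12]$, then $q_1(y)=0$ and $\omega(y)=y$, so $\kappa_1=0$. In all other cases for $\theta=1$, and always for $\theta=0$, the numbers $2x-\theta$, $2y-\theta$ and $x+y-\theta$ have the same sign. Then

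$$
\begin{aligned}
\kappa_\theta(x,y)&=q_\theta[x,y]-\frac{q_\theta(x)+q_\theta(y)}{x+y-\theta}
=\frac{(2y-\theta)q_\theta(x)-(2x-\theta)q_\theta(y)}{(x-y)(x+y-\theta)}\\
&=\frac{|2x-\theta|\,|2y-\theta|}{|x+y-\theta|}\,\psi_\theta[x,y]\ \ge\ 0.\qquad\square
\end{aligned}
$$

We can now prove the main result. The idea of showing that extremal points on a unitary orbit are commuting pairs is taken from Fiedler's work on $\det(X+Y)$ [6].

THEOREM 3.3. *For either sign, and a real $C^2$ function $f$ on the corresponding half-line, the following are equivalent.*

(a) *The function $f$ is admissible.*

(b) *For every $m$ and all $N\succ0$ and $P\succeq0$ of order $m$,*

$$
\sum_{j=1}^m f\big(\lambda(g_j,p_{m+1-j})\big)\ \le\ \sum_{j=1}^m f(\lambda_j)\ \le\ \sum_{j=1}^m f\big(\lambda(g_j,p_j)\big).
\tag{3.4}
$$

(c) *The inequalities (3.4) hold for all diagonal $N\succ0$ and $P\succeq0$ of order two.*

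*For any given $H$, $W$ and $p_1,\dots,p_m$, each bound in (3.4) is attained by some real $V$.*

*Proof.* The bounds are attained by choosing $P$ diagonal in an eigenbasis of $N$. Clearly (b) implies (c).

Assume (a), and fix the $g_j$ and $p_j$. Consider all pairs, of any order, with

$$
g_m^{-1}I\preceq N\preceq g_1^{-1}I,\qquad p_mI\preceq P\preceq p_1I.
\tag{3.5}
$$

Every eigenvalue of such a pair is a root of $z^*Q(\nu)z$ for some unit vector $z$. By (2.2), those of the chosen sign all lie in one interval $J$ as in Lemma 3.2.

We first reduce to polynomials. For $f_0(\nu)=-1/|\nu|$ we have $q=|\nu|(\nu-1)$. The two quotients associated with (3.1) are $\nu-1$ and $\nu(\nu-1)/(2\nu-1)$, and both have positive derivatives. For $\delta>0$, the function $f+\delta f_0$ therefore satisfies the two inequalities (3.1) strictly, on the compact sets $J$ and $J\setminus(0,1)$ respectively. So does any polynomial close enough to it in $C^2(J)$. Since (3.4) passes to uniform limits on $J$, we may assume that $f$ is a polynomial satisfying (3.1) on $J$.

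Fix $N$ and $\varepsilon>0$. Let $P$ maximize or minimize

$$
\Psi_\varepsilon(N,P)=\Psi(N,P)+\varepsilon\operatorname{tr}(NP)
$$

among Hermitian matrices with eigenvalues $p_j$. Write $P=\sum_k\pi_k\Pi_k$, with distinct eigenvalues $\pi_k$ and spectral projectors $\Pi_k$. Set

$$
N_0=\sum_k\Pi_kN\Pi_k,\qquad D=N-N_0,\qquad
\Omega=\sum_{k\ne l}\frac{\Pi_kN\Pi_l}{\pi_l-\pi_k}.
$$

Then $\Omega^*=-\Omega$, and the curve $e^{u\Omega}Pe^{-u\Omega}$ has derivative $D$ at $u=0$. With $\phi(t,u)=\Psi(N_0+tD,P+uD)$, stationarity along this curve gives

$$
\phi_u(1,0)+\varepsilon\|D\|_F^2=0 .
\tag{3.6}
$$

At $t=u=0$ the polynomial $Q$ is block diagonal with respect to the $\Pi_k$, while the diagonal blocks of $D$ vanish. Hence $\phi_u(0,0)=0$ by (3.2). For $0\le t\le1$, the pair $(N_0+tD,P)$ satisfies (3.5), so Lemma 3.2 gives $\phi_{tu}(t,0)\ge0$. Thus $\phi_u(1,0)\ge0$, and (3.6) forces $D=0$.

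It follows that $N$ and $P$ commute. Both extreme values therefore have the form $\sum_j\Psi_\varepsilon(1/g_j,p_{w(j)})$ for a permutation $w$, where $\Psi_\varepsilon$ now has scalar arguments. By Lemma 3.2 with $m=1$, its mixed derivative is nonnegative. Integrating over a rectangle gives

$$
\Psi_\varepsilon(x,p)+\Psi_\varepsilon(x',p')\ge\Psi_\varepsilon(x,p')+\Psi_\varepsilon(x',p)
\qquad(x\ge x',\ p\ge p')
\tag{3.7}
$$

in the range (3.5). Successive exchanges show that the identity permutation gives the largest value and the reversal gives the smallest. Letting $\varepsilon\to0$ proves (b).

Finally, assume (c). Then (3.7) holds with $\varepsilon=0$ for all $x\ge x'>0$ and $p\ge p'\ge0$, so the scalar function $\Psi$ has a nonnegative mixed derivative. For $m=1$, formula (3.3) is valid for all $C^2$ functions, because both sides depend only on $f'$ and $f''$ at one point. Consequently

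$$
q'(\nu)\ge\frac{2q(\nu)}{\nu-\nu'}
$$

whenever $\nu$ and $\nu'$ are the roots of a scalar problem and $\nu$ has the chosen sign. If $0<\theta\le1$ and $\nu(\nu-\theta)>0$, then

$$
N=\frac{\theta}{\nu(\nu-\theta)},\qquad P=\frac{1-\theta}{\nu(\nu-\theta)}
$$

gives the roots $\nu$ and $\nu'=\theta-\nu$. Letting $\theta\downarrow0$ yields the first inequality in (3.1), and $\theta=1$ yields the second. $\square$

To illustrate the criterion, take $f=|\nu|^\alpha/\alpha$ on the negative half-line, with $f=\log|\nu|$ for $\alpha=0$. At $\nu=-\sigma$ the two quotients are

$$
-\sigma^{\alpha+1}(1+\sigma)\qquad\text{and}\qquad-\sigma^{\alpha+2}\,\frac{1+\sigma}{1+2\sigma}.
$$

Hence $f$ is admissible exactly when $\alpha\ge-1$, and $-f$ is admissible exactly when $\alpha\le-2$. The theorem gives the exact range of $\sum_j(\sigma_j^-)^\alpha$ for every exponent outside $(-2,-1)$. Inside that interval, neither (3.4) nor its reverse holds in general.

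The remaining results of this section use the following hypothesis:

$$
\text{the sign is negative, or the sign is positive and } P\preceq I.
\tag{3.8}
$$

The condition $P\preceq I$ means $V\preceq W^{-1}$, which holds for all the low-rank modifications in [9]. Under (3.8), $\sigma(g,p)$ is nondecreasing in $g$ and nonincreasing in $p$ over the relevant range.

COROLLARY 3.4. *Assume (3.8). For every $r\le m$, the product of the $r$ largest $\sigma_j$ is at least the corresponding product for the list $\sigma(g_j,p_{m+1-j})$, and at most that for the list $\sigma(g_j,p_j)$.*

*Moreover, fix $H$, $W$ and $1\ge p_1\ge\dots\ge p_m\ge0$. Among weights $V$ with these $p_j$, the first of these two commuting configurations minimizes every unitarily invariant norm of $K^{-1/2}HK^{-1/2}$, and the second maximizes it.*

*Proof.* Let $f(\nu)=h(\log|\nu|)$ with $h$ smooth, convex and nondecreasing. Then $q=\nu^2(\nu-1)h'(\log|\nu|)$. At $\nu=-\sigma$ the two quotients are

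$$
-\sigma(1+\sigma)h'(\log\sigma)\qquad\text{and}\qquad-\frac{\sigma}{1+2\sigma}\,\sigma(1+\sigma)h'(\log\sigma).
$$

Both are nonincreasing in $\sigma$, so $f$ is admissible on the negative half-line. For the positive sign, require also that $h=0$ on $(-\infty,0]$. Then $q=0$ on $(0,1]$. For $\nu\ge1$ the quotients are $h'(\log\nu)$ times the nonnegative increasing functions $\nu(\nu-1)$ and $\nu^2(\nu-1)/(2\nu-1)$. Again $f$ is admissible.

By approximation, (3.4) holds for $h(t)=\max(t-c,0)$, with $c$ arbitrary for the negative sign and $c\ge0$ for the positive sign. In the latter case $Q(1)=P-I\preceq0$, so all the logarithms involved are nonnegative by Lemma 2.2. In each inequality of (3.4), take $c$ to be the $r$th largest logarithm on its right-hand side. This gives the product bounds.

If $P\preceq I$, these bounds hold for both signs, and they imply the same bounds for sums of the $r$ largest entries [3, Chapter II]. Bounds of this kind are preserved when lists are concatenated. The singular values of $K^{-1/2}HK^{-1/2}$ are the $\sigma_j^\pm$ together with $n-m$ ones, so Ky Fan's dominance theorem [3, Chapter IV] gives the last assertion. $\square$

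Next we pass to interior eigenvalues. The index pattern below is that of the Thompson–Freede inequalities for sums of Hermitian matrices [15]. The compression argument is also classical; see [7, Section 6], and [16] for a recent general formulation. We write $k^*=m+1-k$.

THEOREM 3.5. *Assume (3.8). Let $i_1<\dots<i_r$ and $j_1<\dots<j_r$ be positive integers such that $k_l=i_l+j_l-l\le m$ for all $l$. Then*

$$
\prod_{l=1}^r\sigma_{k_l}\ge\prod_{l=1}^r\sigma\big(g_{i_l},p_{j_{r+1-l}}\big),\qquad
\prod_{l=1}^r\sigma_{k_l^*}\le\prod_{l=1}^r\sigma\big(g_{i_l^*},p_{j_l^*}\big).
\tag{3.9}
$$

*In particular,*

$$
\max_{i+j=k+1}\sigma(g_i,p_j)\le\sigma_k\le\min_{i+j=k+m}\sigma(g_i,p_j),\qquad k=1,\dots,m.
\tag{3.10}
$$

*For each $k$, every value in this interval is attained by real matrices with the prescribed $g_j$ and $p_j$.*

*Proof.* We use the following fact from Schubert calculus [7, Sections 4 and 6]. For any three complete flags $(\mathcal E_k)$, $(\mathcal F_k)$, $(\mathcal G_k)$ in $\mathbb C^m$, there is an $r$-dimensional subspace $\mathcal L$ such that, for $l=1,\dots,r$,

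$$
\dim(\mathcal L\cap\mathcal E_{i_l^*})\ge r+1-l,\quad
\dim(\mathcal L\cap\mathcal F_{j_l^*})\ge r+1-l,\quad
\dim(\mathcal L\cap\mathcal G_{k_l})\ge l.
\tag{3.11}
$$

Indeed, $k_l-l=(i_l-l)+(j_l-l)$, so the intersection number of these three Schubert varieties is a Littlewood–Richardson coefficient of the form $c_{\xi,\eta}^{\xi+\eta}=1$.

Let $\mathcal E_k$ and $\mathcal F_k$ be spanned by eigenvectors for the $k$ smallest eigenvalues of $N$ and $P$, respectively. Let $\mathcal G_k$ be spanned by the eigenvectors for $\lambda_1,\dots,\lambda_k$ from Lemma 2.3. The compression of $Q$ to $\mathcal G_k$ has the form (2.1) and retains these $k$ independent eigenvectors. Its eigenvalues of the chosen sign are therefore exactly $\lambda_1,\dots,\lambda_k$. By Lemma 2.2, $Q(\pm\sigma)$ is positive definite on $\mathcal G_k$ for every $\sigma>\sigma_k$.

Compress $N$ and $P$ to $\mathcal L$, and mark the resulting quantities with hats. Hypothesis (3.8) is preserved. By (3.11), the Courant–Fischer theorem and Lemma 2.2,

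$$
\hat g_l\ge g_{i_l},\qquad \hat p_l\le p_{j_l},\qquad \hat\sigma_l\le\sigma_{k_l}.
$$

Corollary 3.4, applied to the compressed problem, and monotonicity now give

$$
\prod_l\sigma_{k_l}\ge\prod_l\hat\sigma_l\ge\prod_l\sigma(\hat g_l,\hat p_{r+1-l})\ge\prod_l\sigma(g_{i_l},p_{j_{r+1-l}}).
$$

For the second inequality, build all three flags from the same eigenvectors in reverse order. Then $Q(\pm\sigma)$ is negative definite on $\mathcal G_k$ for $0<\sigma<\sigma_{k^*}$, and (3.11) gives

$$
\hat g_{r+1-l}\le g_{i_l^*},\qquad \hat p_{r+1-l}\ge p_{j_l^*},\qquad \hat\sigma_{r+1-l}\ge\sigma_{k_l^*}.
$$

The upper bound in Corollary 3.4 completes the proof of (3.9). The case $r=1$ is (3.10).

To attain the lower endpoint, take diagonal matrices that pair $g_i$ with $p_{k+1-i}$ for $i\le k$. Then $k$ of the moduli are at most this endpoint, so $\sigma_k$ equals it. Similarly, pairing $g_i$ with $p_{k+m-i}$ for $i\ge k$ produces $m-k+1$ moduli that are at least the upper endpoint. Intermediate values occur because the real symmetric matrices with a given spectrum form a connected set. $\square$

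The bounds (3.10) alone can also be derived from Lemma 2.2 and Weyl's inequalities. The product bounds do not follow from (3.10), as an example in the next section shows.

## 4. Application to low-rank modifications.

Throughout this section, $W^{-1}=\beta I$ with $\beta>0$, and $V$ is diagonal with $s$ entries equal to $\beta$ and the others zero, where $0<s<m$. Thus $g_j=\beta\gamma_j$, while $p_j=1$ for $j\le s$ and $p_j=0$ otherwise. Put

$$
a_j=\frac{\beta\gamma_j}{1+\beta\gamma_j},\qquad b_j=\frac{\sqrt{1+4\beta\gamma_j}-1}{2}.
$$

By (2.2), the scalar roots are $-a_j$ and $1$ when $p=1$, and $-b_j$ and $1+b_j$ when $p=0$. Let $M_0$ be the principal submatrix of $M$ indexed by the zero diagonal entries of $V$. Our first result is the sharp form of [9, Theorem 3.2].

THEOREM 4.1. *For every $\beta>0$,*

$$
\begin{aligned}
1+b_{m-s+1-j}\le{}&\nu_j\le1+b_{m+1-j}, && j=1,\dots,m-s;\\
&\nu_j=1, && j=m-s+1,\dots,n;\\
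-\min(a_{j+m-s},b_j)\le{}&\nu_{n+j}\le-a_j, && j=1,\dots,s;\\
-b_j\le{}&\nu_{n+j}\le-\max(a_j,b_{j-s}), && j=s+1,\dots,m.
\end{aligned}
$$

*Each interval is the exact range of its eigenvalue over all systems with the given $\beta$, $s$ and $\gamma_1,\dots,\gamma_m$. The number of eigenvalues below $-1$ equals the number of eigenvalues of $\beta M_0$ above $2$. In particular, there are $m-s$ of them if and only if $\beta>2/\lambda_{\min}(M_0)$.*

*Proof.* By Lemma 2.1, the intervals follow by inserting the scalar roots in (3.10). By monotonicity, only the weights $p_1$ and $p_{s+1}$ need be considered in the maximum, and only $p_s$ and $p_m$ in the minimum, whenever their indices are allowed. Replacing $A$ by $OA$, with $O$ orthogonal, realizes every real orientation of $N$ while keeping $V$ fixed. Hence the ranges are exact.

Let $R$ consist of the columns of the identity indexed by the zero diagonal entries of $V$. Then $Q(-1)=2N-RR^T$. Its number of negative eigenvalues equals the number of eigenvalues of $R^TN^{-1}R=\beta M_0$ above $2$. Now apply Lemma 2.2. $\square$

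We next compare the whole spectrum with two explicit lists. Each has $n+m$ entries, and the entries not displayed equal $1$:

$$
\begin{aligned}
\underline\nu&:\quad -a_j\ \ (j>m-s),\qquad -b_j,\ 1+b_j\ \ (j\le m-s);\\
\overline\nu&:\quad -a_j\ \ (j\le s),\qquad\qquad -b_j,\ 1+b_j\ \ (j>s).
\end{aligned}
$$

These are the spectra obtained when $M$ is diagonal and $V$ retains its $s$ largest or its $s$ smallest entries, respectively.

THEOREM 4.2. *For every $\beta>0$ and every $h\in C^3(\mathbb R)$ with $h'''\ge0$,*

$$
\sum_{j=1}^{n+m}h(-1/\underline\nu_j)\ \le\ \sum_{j=1}^{n+m}h(-1/\nu_j)\ \le\ \sum_{j=1}^{n+m}h(-1/\overline\nu_j).
\tag{4.1}
$$

*Both bounds are attained, and both are identities if $h$ is a polynomial of degree at most two.*

*Proof.* The reciprocals of the eigenvalues of $Q$ are the eigenvalues of

$$
\begin{bmatrix}-N&N+P\\ I&0\end{bmatrix}.
$$

Their sum is $-\operatorname{tr}N$, and the sum of their squares is $\operatorname{tr}N^2+2\operatorname{tr}(N+P)$. Both depend only on the $g_j$ and $s$. This proves the identities, and allows us to assume that $h(0)=h'(0)=h''(0)=0$. Since $h'$ is convex, it is then nonnegative on $\mathbb R$, and $h'(\tau)/\tau$ is nondecreasing for $\tau>0$.

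Let $f(\nu)=h(-1/\nu)$. For $\nu<0$, the variable $\tau=-1/\nu$ is positive and increases with $\nu$, and

$$
\frac{q(\nu)}{|\nu|}=(1+\tau)\frac{h'(\tau)}{\tau},\qquad
\frac{q(\nu)}{|2\nu-1|}=\frac{1+\tau}{2+\tau}\,\frac{h'(\tau)}{\tau}.
$$

Thus $f$ is admissible on the negative half-line, and Theorem 3.3 gives (4.1) for the sums over the negative eigenvalues. On the positive half-line $f$ is nondecreasing, and Theorem 4.1 shows that the ordered positive eigenvalues lie termwise between those of $\underline\nu$ and $\overline\nu$. Adding the two contributions completes the proof. $\square$

For a sum of two Hermitian matrices with given spectra, the trace is fixed and the test functions satisfy $h''\ge0$. Here two moments are fixed, and the test functions satisfy $h'''\ge0$.

The collective bounds add information even where all the conclusions of [9, Theorem 3.2] hold. Let $m=2s$, and let $\beta M$ have eigenvalues $6$ and $12$, each of multiplicity $s$. Multiplying the exact individual bounds in Theorem 4.1 places $\prod_{j=1}^m|\nu_{n+j}|$ in

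$$
\big[(12/7)^s,\ (36/13)^s\big].
$$

By Corollary 3.4, its exact range is

$$
\big[(24/13)^s,\ (18/7)^s\big].
$$

Each endpoint improves by the factor $(14/13)^s$.

Finally, consider a strictly feasible primal-dual pair of semidefinite programs, with $E=X^\mu\otimes(Z^\mu)^{-1}$ on the central path. Assume strict complementarity and dual nondegeneracy. Let the primal solution have rank $\rho$, and set $d=\rho(\rho+1)/2$. By [9, Lemma 4.3], as $\mu\downarrow0$ the largest $d$ eigenvalues of $M$ are $\Theta(\mu^{-1})$ and the others are $O(1)$. The next result removes the assumption $s\ge d$ from [9, Theorem 4.5] and estimates the outliers.

COROLLARY 4.3. *Under these assumptions, let $\beta=\Theta(\mu^{-\alpha})$ with $\alpha\ge0$. At least $\max(0,d+s-m)$ eigenvalues of $K^{-1}H$ are $-1+\Theta(\mu^{\alpha+1})$. At least $\max(0,d-s)$ eigenvalues of each sign have modulus $\Theta(\mu^{-(\alpha+1)/2})$, and all but at most $d$ of each sign are $O(\mu^{-\alpha/2})$.*

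*Proof.* For $j>m-d$ we have $1-a_j=\Theta(\mu^{\alpha+1})$ and $b_j=\Theta(\mu^{-(\alpha+1)/2})$. For the other indices, $b_j=O(\mu^{-\alpha/2})$. Apply Theorem 4.1 to $\nu_{n+j}$ for $m-d<j\le s$, for $j>m-d+s$, and for $j\le m-d$, respectively. The statements about positive eigenvalues follow from (2.5). $\square$

## 5. Conclusions and future work.

We have characterized the $C^2$ functions of the eigenvalues of one sign that satisfy the rearrangement inequality (3.4) for all semidefinite weights. For $0\preceq V\preceq W^{-1}$, this yields the exact range of every eigenvalue and the extreme values of every unitarily invariant norm of the symmetrically preconditioned matrix, given the spectra of $W^{-1}M$ and $WV$.

Several questions remain. We have not described the full set of attainable spectra, nor all the rearrangement inequalities that involve both signs at once. The extremal weights are built from eigenvectors of the scaled Schur complement, so they serve as benchmarks for row selection and need not be cheap to apply. It would also be useful to relate the product bounds to MINRES iteration counts.

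## REFERENCES

[1] M. AKIAN, S. GAUBERT, AND M. SHARIFY, *Log-majorization of the moduli of the eigenvalues of a matrix polynomial by tropical roots*, Linear Algebra Appl., 528 (2017), pp. 394–435.

[2] T. YA. AZIZOV, A. DIJKSMA, K.-H. FÖRSTER, AND P. JONAS, *Quadratic (weakly) hyperbolic matrix polynomials: direct and inverse spectral problems*, Oper. Theory Adv. Appl., 198 (2010), pp. 11–40.

[3] R. BHATIA, *Matrix Analysis*, Springer, New York, 1997.

[4] S. BRADLEY AND C. GREIF, *Augmentation-based preconditioners for saddle-point systems with singular leading blocks*, Electron. Trans. Numer. Anal., 60 (2024), pp. 221–237.

[5] R. J. DUFFIN, *A minimax theory for overdamped networks*, J. Rational Mech. Anal., 4 (1955), pp. 221–233.

[6] M. FIEDLER, *Bounds for the determinant of the sum of Hermitian matrices*, Proc. Amer. Math. Soc., 30 (1971), pp. 27–31.

[7] W. FULTON, *Eigenvalues, invariant factors, highest weights, and Schubert calculus*, Bull. Amer. Math. Soc., 37 (2000), pp. 209–249.

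[8] G. H. GOLUB, C. GREIF, AND J. M. VARAH, *An algebraic analysis of a block diagonal preconditioner for saddle point systems*, SIAM J. Matrix Anal. Appl., 27 (2006), pp. 779–792.

[9] C. GREIF AND M. L. OVERTON, *An analysis of low-rank modifications of preconditioners for saddle point systems*, Electron. Trans. Numer. Anal., 37 (2010), pp. 307–320.

[10] C. GREIF AND D. SCHÖTZAU, *Preconditioners for saddle point linear systems with highly singular (1,1) blocks*, Electron. Trans. Numer. Anal., 22 (2006), pp. 114–121.

[11] L. GURVITS AND L. RODMAN, *On matrix polynomials with real roots*, SIAM J. Matrix Anal. Appl., 26 (2005), pp. 758–764.

[12] A. KOSTIĆ AND H. VOSS, *On Sylvester's law of inertia for nonlinear eigenvalue problems*, Electron. Trans. Numer. Anal., 40 (2013), pp. 82–93.

[13] X. LIANG AND R.-C. LI, *The hyperbolic quadratic eigenvalue problem*, Forum Math. Sigma, 3 (2015), e13.

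[14] A. S. MARKUS, *Introduction to the Spectral Theory of Polynomial Operator Pencils*, American Mathematical Society, Providence, RI, 1988.

[15] R. C. THOMPSON AND L. J. FREEDE, *On the eigenvalues of sums of Hermitian matrices*, Linear Algebra Appl., 4 (1971), pp. 369–376.

[16] J. ZHOU, *From majorization to Horn and unitary-orbit inequalities*, preprint, arXiv:2609.05854, 2026.
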